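# Approximate Directories of Large Caches: How Many Bits Does a Replacement Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that resolves content requests needs a current directory of each cache. We determine the traffic this requires, over all protocols with shared randomness, for a large cache in a much larger name space, when the controller sees only the cache's reports. Per cache slot, the directory may on average omit $a$ cached items and retain $c$ evicted ones. It may also list a never-cached name with probability $b$. Let $a,b\to0$, with none of $a,b,c$ below a fixed power of $\max(a,b)$. For $c\le1$, the worst-case cost is then $\log_2\frac{(1+c)^2}{4abc}+o(1)$ bits per insertion.

For fixed $c$, we also find the cost, in the worst case over item names, of every replacement policy and workload whose item lifetimes have a locally stable distribution $F$ with a finite logarithmic moment. This cost depends on the policy and workload only through $F$. For $c\ge1$ it is, up to $o(1)$, $\log_2\frac1{eab}$ plus the differential entropy of the least concave majorant of $F$. One online protocol attains it for every $F$, and knowing all eviction times in advance does not lower it.

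## I. Introduction

In resolution-based content discovery, the forwarding plane stores content in caches and the control plane records where the copies are. Each replacement in a cache makes that record slightly wrong. Azimdoost, Westphal and Sadjadpour [1] asked how much traffic must cross between the two planes when some false negatives and false positives are acceptable.

Their answer covers protocols that report each change with a fixed probability, in a packet that names the item. Practical systems do more: they hash names, batch changes and let entries expire. A designer therefore still lacks a limit against which any protocol can be judged. It is also unclear how that limit should depend on the replacement policy, which couples the items in a cache and can make evictions predictable.

We answer both questions for large caches and small error tolerances, in the limits specified in Section III. The results are these:

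- If the lifetimes of cached items have a locally stable distribution $F$ with a finite logarithmic moment, and the tolerance for stale entries is fixed, the minimum traffic per insertion is an explicit functional of $F$, up to a vanishing additive term (Theorems 1 and 2). The lifetimes may be arbitrarily dependent. The item names are worst case.
- The lower bound holds even for a protocol designed for one known sequence of eviction times. A single online protocol, which knows neither the policy nor the workload, matches it.
- We find the worst-case traffic over all traces, including the additive constant (Theorem 3). It depends on neither the cache size nor the number of names. With all three tolerances at 1%, 18 bits per insertion suffice for every trace of a sufficiently large cache.

These are results about communication. Our protocols use random codebooks and are not computationally efficient.

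Section II reviews earlier work. Section III gives the model and two lemmas, and Section IV derives the theorems. Section V applies them to standard policies and to a network of caches, and Section VI concludes.

## II. Related Work

Gallager [2] began the rate-distortion study of protocol information. The term $\log\frac1{ea}$ in our formula comes from his observation that a delay of given mean has at most the entropy of an exponential variable. The question studied here, with its separate budgets for false negatives and false positives, comes from [1].

Summary Cache [3] advertises cache contents through Bloom filters, and Mitzenmacher [4] compresses such filters and their differences. Recent systems adapt the filter size and update interval to a bandwidth budget [5], [6]. These works optimize particular families of protocols. We know of no earlier lower bound on this traffic over all protocols, beyond what follows from static filters.

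The *space* of filters is well understood. A static filter needs $\log_2(1/b)$ bits per key [7], and Guo and Li [8] give the exact divergence formula for two-sided errors. Dynamic filters need $\log_2e$ further bits per key as $b\to0$ [9]. Closest to our converse is the space bound of Naor and Yogev [10] for sliding windows, which uses the fact that a filter's answers reveal the approximate order of arrivals. They also describe the scheme with one filter per batch, which for FIFO comes within a constant number of bits of our rate. Dynamic space bounds do not transfer to our problem, because the sender knows the cache exactly and the receiver may remember everything.

Causal rate-distortion theory treats sources with a known law, such as the binary symmetric Markov source [11], and has general coding theorems in terms of directed information [12]. Our traces are individual sequences. We borrow the rejection sampling lemma of Harsha et al. [13] and the idea of randomly expiring entries from stable Bloom filters [14]. The least concave majorant is Grenander's projection onto decreasing densities [15].

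## III. Protocol Overhead Model

A cache holds at most $L$ items, with names in $\{1,\dots,M\}$. Time is counted in insertions. A *trace* is a sequence of cache contents $S_0=\emptyset,S_1,\dots,S_n$ with $|S_t|\le L$ and $S_t\setminus S_{t-1}=\{x_t\}$. An evicted name may be inserted again.

The $j$-th *stay* is the interval $[j,f_j)$, where $f_j$ is the first later step at which $x_j$ is absent, or $n+1$ if there is none. Its *lifetime* is $T_j=(f_j-j)/L$. The capacity constraint gives $\sum_jT_j\le n$. The *pattern* of the trace is $(T_1,\dots,T_n)$.

The cache and the controller share a random string, independent of the trace. At step $t$ the cache, having seen $S_1,\dots,S_t$, sends a word from a prefix-free set. This set is determined by $t$, the shared string and the earlier words, and it may consist of the empty word alone. Thus timing is not a free channel. From the words and the shared string only, the controller computes the set $\hat S_t$ of *listed* names.

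The *rate* on a trace is the expected total length divided by $n$. Logarithms are natural and rates are in nats, unless bits are mentioned.

A protocol is *$(a,b,c)$-accurate* on a trace if

$$\sum_t\sum_{x\in S_t}\Pr(x\notin\hat S_t)\le aLn,\tag{1}$$

$$\Pr(x\in\hat S_t)\le b\quad\text{for all }t\text{ and all }x\notin\{x_1,\dots,x_t\},\tag{2}$$

$$\sum_t\sum_{x\notin S_t}\big[\Pr(x\in\hat S_t)-b\big]^+\le cLn.\tag{3}$$

Stale entries have their own budget because recently evicted items tend to be requested more often than arbitrary names. Setting $c=\infty$ removes (3).

We take two limits, in this order.

1. *Large cache:* $L\to\infty$, with $n/L\to\infty$, $n\le L^{O(1)}$ and $M/n\to\infty$. Terms that vanish here are written $o_L(1)$.
2. *High fidelity:* $\epsilon=\max(a,b)\to0$, with $\min(a,b,c)\ge\epsilon^{O(1)}$. Terms that vanish here, with $L$ already large, are written $o(1)$.

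Among protocols accurate on all traces, minimize the largest rate, and let $R^*(a,b,c)$ be the upper limit of this value as $L\to\infty$. For a family $\sigma$ containing one pattern for each $L$, define $R_\sigma(a,b,c)$ in the same way, using only traces with that pattern. The protocol may then depend on the whole pattern. Our lower bounds also hold for the lower limit in $L$.

| Parameter | Definition |
|---|---|
| $L,\ M,\ n$ | Cache size, number of names, number of insertions |
| $a$ | Mean number of unlisted cached items per slot |
| $b$ | Probability of listing a never-cached name |
| $c$ | Mean number of stale entries per slot, in excess of level $b$ |
| $T_j$ | Lifetime of stay $j$, in units of $L$ insertions |

*Table I. Parameters of the model.*

Our protocols list names through leases of random length. The lengths are governed by a *design*, which consists of:

- a step $\Delta>0$ and an integer $N$;
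- a stochastic matrix $\pi(k|i)$ on $1\le i\le k\le N$, extended by $\pi(i|i)=1$ for $i>N$;
- weights $\nu_k>0$, proportional to $k^{-3}$ for $k>N$, with $\sum_kk\Delta\nu_k\le1$.

All parameters are rational, so there are countably many designs. Write $|\nu|=\sum_k\nu_k$. With $\xi$ uniform on $[0,1]$, put $\pi_t(k)=E\,\pi(k\mid\lceil t/\Delta+\xi\rceil)$ and

$$C(t)=\sum_k\pi_t(k)\log\frac{\pi_t(k)}{\nu_k},\qquad V(t)=\sum_k\pi_t(k)\,k\Delta-t .$$

The law $\pi_t$ is supported on $k\Delta\ge t$. Both functions are continuous, $V$ is bounded, and $|C(t)|=O(\log(2+t))$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** Fix $a,b\in(0,1)$.

(i) For $0<c\le1$ and large $L$, one protocol is $(a,b,c)$-accurate on every trace, with rate at most
$$\log\frac{(1+c+ab)^2}{4abc}+o_L(1).$$

(ii) For each design, one protocol is $(a,b,c')$-accurate on every trace, where $c'=a+\frac1n\sum_jV(T_j)+o_L(1)$. Its rate is at most
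$$\log\frac1{eab}+ab|\nu|+\frac1n\sum_jC(T_j)+o_L(1).$$
This protocol can be made to serve only a given range of stays. The bounds on its total length and on the sums in (1) and (3) then become sums over that range.

The second lemma says that an accurate directory must reveal, approximately, when each item arrived and how long it stayed. Put
$$\theta=\epsilon^{1/5},\qquad w=\lceil\theta^3L\rceil,\qquad g=\lceil\theta\min(a,c)L\rceil .$$
A stay is *abandoned* if, for some $k\in[g,w]$, its name is unlisted during at least $\theta k$ of its last $k$ steps.

**Lemma 2.** Let $c$ be bounded or infinite. Fix a pattern and a set $\mathcal J$ of stays with $2\theta^2\le T_j\le1/\theta$ and $|\mathcal J|/n=1-o(1/\log\frac1\epsilon)$. Take a protocol that is accurate on all traces with this pattern, and let $R$ be its mean rate when the names are distinct and uniformly random.

Then there are a number $\gamma=1-o(1/\log\frac1\epsilon)$, a random stay $J\in\mathcal J$ with $\Pr(J=j)\le1/(\gamma n)$, and a random interval $Z=[s,s')$ such that

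$$R\ge\gamma\Big[\log\frac1b+E\log|Z|-H(J|Z)\Big]-o(1),\tag{4}$$

$$s>J-g,\qquad |Z|\ge(1-2\theta)T_JL,\tag{5}$$

$$E(s-J)^+\le(1+o(1))aL,\qquad E(s'-f_J)^+\le(1+o(1))cL.\tag{6}$$

If the expected number of abandoned stays in $\mathcal J$ is $O(\theta n)$, we may also require $s'>f_J-g$.

We will bound the entropy in (4) by Gibbs' inequality. For any weights $\omega\ge0$,

$$H(J|Z)\le-E\log\omega(J,Z)+E\log\sum_{j\in\mathcal J}\omega(j,Z).\tag{7}$$

## IV. Content Location in a Large Cache

### A. Cache-Controller Traffic for a Given Policy

Cut the steps into blocks of length $\lceil\delta L\rceil$, and form in each block the empirical law of the lifetimes of the stays that begin there. A family of patterns is *steady with law $F$* if, for every fixed $\delta>0$, the Lévy distance from these laws to $F$, averaged over blocks, tends to zero as $L\to\infty$. The mean of $F$ is then at most 1. Define

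$$\Phi_c(F)=\inf\big\{I(T;U)+E\log U:\ T\sim F,\ U\ge T,\ E(U-T)\le c\big\}.$$

**Theorem 1.** Let $\sigma$ be steady with law $F$, where $E|\log T|<\infty$, and fix $c\in(0,\infty]$. In the high-fidelity limit,

$$R_\sigma(a,b,c)=\log\frac1{eab}+\Phi_c(F)+o(1).\tag{8}$$

One protocol, depending only on $a,b,c,L,n,M$, is accurate for large $L$ and attains (8) for every such family.

The proof uses one more lemma, also proved in the Appendix.

**Lemma 3.** For such $F$ and finite $c>0$, the value $\Phi_c(F)$ is finite. The infimum of $E\,C(T)$ over designs with $E\,V(T)<c$ is at most $\Phi_c(F)$.

*Proof of Theorem 1. Upper bound.* Theorem 2 below shows directly that $\Phi_\infty=\Phi_1$, so assume $c<\infty$ and $a<c/4$. Fix a default design with $\pi(i|i)=1$ for all $i$ and $\Delta\le c/4$. It has $V\le c/2$. The *candidates* are the default and the first $\lfloor1/\theta\rfloor$ designs of a fixed enumeration.

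Serve the first $\lfloor\theta n\rfloor$ stays by Lemma 1(ii), using the default design and false-positive level $\theta b$. All but at most $L$ of them have ended by step $\lfloor\theta n\rfloor$. The cache computes empirical means over those that have ended. Among candidates whose mean of $V$ is at most $c-2a$, it chooses one that minimizes the mean of $C+ab|\nu|$, and it sends the index. It serves the remaining stays with that design and level $(1-\theta)b$. The controller takes the union of the two lists.

In each phase the empirical lifetime law tends to $F$, and its mean stays bounded as $L\to\infty$. Hence, for each of the finitely many candidates, the empirical means of $C$ and $V$ tend to their expectations under $F$. It follows that (1)–(3) hold for large $L$.

The first phase contributes $O(\theta\log\frac1\epsilon)=o(1)$ to the rate. Any fixed design with $EV(T)<c$ is eventually a candidate and passes the test. So the rate is at most $\log\frac1{eab}+EC(T)+o(1)$ for every such design, and Lemma 3 gives the bound.

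*Lower bound.* Divide $(0,\infty)$ into bins whose endpoints have ratio $1+\theta$ and are not atoms of $F$. Let $F_i$ be the mass of bin $i$. Cut the steps into blocks of length $g$.

Put stay $j$, with lifetime in bin $i$, into $\mathcal J$ if $2\theta^2\le T_j\le1/\theta$ and its block has at most $(1+\theta)gF_i$ stays in bin $i$. Only finitely many bins are involved, so steadiness and Markov's inequality give
$$|\mathcal J|/n\ge1-\theta-F(2\theta^2)-o_L(1).$$
The moment assumption gives $F(t)\log\frac1t\to0$ as $t\to0$. Thus Lemma 2 applies.

Let $\tilde T$ be the left endpoint of the bin of $T_J$, and let $U=|Z|/L$. Take $\omega(j,Z)=e^{-(s+g-j)/(aL)}$ for $j<s+g$, and zero otherwise. Summing block by block over the stays of $\mathcal J$ in bin $i$,
$$\sum_j\omega(j,Z)\le(1+\theta)gF_i\,(2+aL/g)=(1+o(1))\,aLF_i .$$
By (5) and (6), $-E\log\omega(J,Z)\le1+o(1)$. Apply (7) conditionally on the bin. Since cross-entropy is at least entropy,
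$$H(J|Z,\tilde T)\le\log(eaL)-H(\tilde T)+o(1).$$
Also $H(J|Z)\le H(\tilde T|U)+H(J|Z,\tilde T)$. Therefore (4) gives

$$R\ge\gamma\Big[\log\frac1{eab}+I(\tilde T;U)+E\log U\Big]-o(1).\tag{9}$$

It remains to pass to the limit. The probability that $T_J$ lies in bin $i$ is at most $(1+o(1))F_i$, uniformly in $i$. So $\tilde T$ converges in law to $F$, and $\log\tilde T$ is uniformly integrable. From (5), (6) and $ET_J\le1/\gamma$,
$$U\ge(1-2\theta)\tilde T,\qquad E(U-\tilde T)^+\le c+o(1).$$
In particular, the negative part of $\log U$ is uniformly integrable.

We need only consider subsequences on which $E\log U$ is bounded above. On these, $(\tilde T,U)$ is tight, and every weak limit is feasible for $\Phi_c(F)$. Mutual information is weakly lower semicontinuous, and so is $E\log U$ under this uniform integrability. Hence $I(\tilde T;U)+E\log U\ge\Phi_c(F)-o(1)$. Since $(1-\gamma)\log\frac1{ab}\to0$, (9) proves the bound. ∎

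When stale entries may last one cache turnover on average, the functional has a closed form. Let $\bar F$ be the least concave majorant of $F$ on $[0,\infty)$, let $\bar\phi$ be its left derivative, and let $h(\bar F)=-\int\bar\phi\log\bar\phi$.

**Theorem 2.** If $ET\le1$, $E|\log T|<\infty$ and $1\le c\le\infty$, then $\Phi_c(F)=h(\bar F)$.

*Proof.* We first record a bound valid for every $c$. Suppose that $\lambda\ge0$ and a function $\psi$ satisfy

$$E\big[e^{\psi(T)-\lambda(u-T)}\mathbf 1\{T\le u\}\big]\le u\quad\text{for all }u>0.\tag{10}$$

For feasible $(T,U)$, the function $k(t,u)=u^{-1}e^{\psi(t)-\lambda(u-t)}\mathbf 1\{t\le u\}$ has mean at most 1 under the product of the marginals. Hence $I(T;U)\ge E\log k(T,U)$, and

$$\Phi_c(F)\ge E\psi(T)-\lambda c,\tag{11}$$

where $\lambda c=0$ if $\lambda=0$.

On each component of $\{\bar F>F\}$, the majorant is affine and agrees with $F$ at the endpoints. The quantile coupling of $\bar T\sim\bar F$ and $T\sim F$ therefore has $\bar T\le T$ and $\bar\phi(\bar T)=\bar\phi(T)$. It follows that $-E\log\bar\phi(T)=h(\bar F)$ and

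$$E\frac{\mathbf 1\{T\le u\}}{\bar\phi(T)}\le E\frac{\mathbf 1\{\bar T\le u\}}{\bar\phi(\bar T)}\le u.\tag{12}$$

So (11), with $\lambda=0$ and $\psi=-\log\bar\phi$, gives $\Phi_c(F)\ge h(\bar F)$.

Conversely, define a measure $\mu$ by $\mu[t,\infty)=\bar\phi(t)$. Then $u\,\mu(du)$ is a probability measure. Given $T=t$, draw $U$ from $\mu$ restricted to $[t,\infty)$ and normalized. Mutual information is at most the mean divergence of this conditional law from $u\,\mu(du)$, so
$$I(T;U)\le-E\log\bar\phi(T)-E\log U .$$
By (12), this choice is feasible:
$$E(U-T)=\int\bar\phi(u)\,E\frac{\mathbf 1\{T\le u\}}{\bar\phi(T)}\,du\le E\bar T\le1 .\qquad∎$$

### B. Cache-Controller Traffic in the Worst Case

**Theorem 3.** In the high-fidelity limit, for $c\le1$, possibly tending to zero,

$$R^*(a,b,c)=\log\frac{(1+c)^2}{4abc}+o(1).$$

For fixed $c\in[1,\infty]$, $R^*(a,b,c)=\log\frac1{ab}+o(1)$.

*Proof.* The upper bounds follow from Lemma 1(i).

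For the lower bounds we construct patterns from a continuous law $F$ of mean 1. Draw independent $T'_j\sim F$ and put
$$f_j=\min\big\{n+1,\ j+\lceil(L-L^{2/3})T'_j\rceil\big\}.$$
The occupancy at each step is a sum of independent indicators with mean at most $L-L^{2/3}+1$. By Chernoff's bound, the cache overflows with probability at most $ne^{-\Omega(L^{1/3})}$.

Call the pattern *typical* if it does not overflow and, on every interval of at least $\sqrt L$ steps, the empirical distribution function of the $T'_j$ is within $L^{-1/5}$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, this has probability $1-o_L(1)$. Every family of typical patterns is steady with law $F$.

Passing to subsequences, we may assume that $c$ converges.

*Case 1: the limit is positive.* The optimal rate is nonincreasing in $c$ and the claimed formula is continuous, so it suffices to treat fixed $c$. For $c\ge1$, apply Theorems 1 and 2 to the exponential law, which has $h(\bar F)=1$.

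For $c<1$, put $\kappa=2/(1+c)$. Let $F$ be exponential of rate $\kappa$ with probability $\kappa c$, and the sum of two such exponentials otherwise. Its mean is 1 and its Laplace transform is $(1+cz)/(1+z/\kappa)^2$. So $T$ plus an independent exponential of mean $c$ has density $\kappa^2ue^{-\kappa u}$. This says exactly that (10) holds with equality for
$$\lambda=1/c-\kappa\ge0,\qquad\psi(t)=\kappa t-\log(\kappa^2c).$$
Then (11) gives $\Phi_c(F)\ge1+\log\frac{(1+c)^2}{4c}$, and Theorem 1 finishes this case.

*Case 2: $c\to0$.* Let $F$ have density $\phi(t)=4te^{-2t}$, whose hazard rate is at most 2. We first show that a protocol accurate on all traces cannot anticipate these evictions.

Run it on the random pattern with distinct random names, declaring the directory empty from the first overflow onward. Let $A_j$ count the unlisted steps of stay $j$. Then $\sum_jEA_j\le2aLn$ for large $L$. Given everything up to step $t$, a stay in progress ends by step $\min(n,t+k)$ with probability at most $3k/L$. So the number of unlisted steps among the last $k$ steps of stay $j$, counted only when $f_j\le n$, has mean at most $3kEA_j/L$.

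By inequality (14) of the Appendix, the expected number of abandoned stays with $f_j\le n$ is $O(na\theta^{-1}\log\frac1\epsilon)=O(\theta n)$. Fix a typical pattern for which this bound holds. Apply Lemma 2, including its last assertion, with
$$\mathcal J=\{j:\ f_j\le n,\ 2\theta^2\le T_j\le1/\theta\}.$$

For $j<s+g$ and $f_j<s'+g$, put
$$\omega(j,Z)=\frac1{\phi(T_j)}\exp\Big(-\frac{s+g-j}{aL}-\frac{s'+g-f_j}{cL}\Big),$$
and put $\omega=0$ otherwise. Group the stays of $\mathcal J$ by placing both $j$ and $f_j-j$ in intervals of $g$ steps. Within a group, $\phi(T_j)$ varies by a factor $1+O(\theta)$. By typicality, the sum of $1/\phi(T_j)$ over a group is thus at most $(1+O(\theta))g^2/L$. Summing two geometric series gives
$$\sum_j\omega(j,Z)\le(1+O(\theta))\frac{g^2}L\Big(\frac{aL}g+O(1)\Big)\Big(\frac{cL}g+O(1)\Big)=(1+o(1))\,acL .$$
By (6) and (7),
$$H(J|Z)\le2+\log(4acL)+E\log T_J-2ET_J+o(1).$$
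Since $\Pr(J=j)\le1/(\gamma n)$, the law of $T_J$ tends to $F$, so $ET_J\ge1-o(1)$. By (5), $E\log|Z|\ge\log L+E\log T_J-o(1)$. Substituting in (4) gives $R\ge\log\frac1{4abc}-o(1)$. ∎

## V. Application to Cost Analysis

### A. Replacement Policies

To price a policy, it is enough to find its lifetime law. For random workloads and policies, the statements below concern typical patterns.

Under FIFO, $T=1$, so $\Phi_c=0$ for every $c$. Under random replacement, lifetimes are asymptotically exponential and pairwise independent. Chebyshev's inequality gives steadiness, and $h(\bar F)=1$.

For LRU, consider a shot-noise workload in the spirit of [16]. Each new item is requested at least once every $o(L)$ steps for $\Lambda L$ steps, and never afterwards. The durations $\Lambda$ are independent exponentials of mean $\eta<1$. When an item receives its last request, about $\eta L$ others are still active. It is therefore evicted after about $(1-\eta)L$ further insertions, and $T=\Lambda+1-\eta$. The majorant follows the tangent from the origin to $F$, which gives
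$$h(\bar F)=y+e^{-y}+\log\eta,\qquad\text{where }y>0\text{ solves }e^y=y+1/\eta .$$

| Cache behavior | Main term | Bits at $a=b=0.01$ |
|---|---|---|
| FIFO, fixed $c$ | $\log\frac1{eab}$ | 11.85 |
| LRU as above, $\eta=1/2$, $c\ge1$ | $\log\frac1{eab}+0.771$ | 12.96 |
| Random replacement or worst case, $c\ge1$ | $\log\frac1{ab}$ | 13.29 |
| Worst case, $c=0.01$ | $\log\frac{(1+c)^2}{4abc}$ | 17.96 |

*Table II. Traffic per insertion. The $o(1)$ terms are omitted, so the last column is not a certified lower bound at 1%.*

For $c\ge1$ and high fidelity, no policy costs more than $\log_2e\approx1.44$ bits per insertion above FIFO.

### B. Update Cost in a Network of Caches

Suppose that each of $N_c$ caches runs the protocol of Lemma 1(i) with $b=\beta/N_c$. A request for an item never held in the network is then misdirected with probability at most $\beta$. Each insertion costs at most
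$$\log_2N_c+\log_2\frac{(1+c+ab)^2}{4a\beta c}+o_L(1)\ \text{bits}.$$
For $N_c=1000$ and $a=\beta=c=0.01$, this is below 28 bits for large $L$, or 0.35% of a one-kilobyte chunk. By comparison, naming one of $10^{15}$ equally likely items, as an update packet of [1] would, takes about 50 bits, although it never creates false positives for uncached names.

## VI. Conclusion and Future Work

For large caches and small tolerances, we determined the traffic needed to maintain a directory, both in the worst case and for every steady pattern with a finite logarithmic moment. In the latter setting the replacement policy matters only through its number of insertions and its lifetime distribution.

The lower bounds use fresh names and a controller with no other information. If the same items keep returning, or if the controller observes the requests, the upper bounds remain valid but less traffic may suffice. The exact cost in those settings is open, as are the cost at fixed tolerances and an efficient protocol that attains our constants.

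## Appendix

### Proof of Lemma 1

We use the rejection sampling lemma of [13]. Let $P$ and $Q$ be laws on a finite set with $D(P\|Q)<\infty$, and let two parties share independent samples from $Q$. A sender who knows $P$ can select a sample whose law is exactly $P$. Its index, in a fixed prefix-free code, has expected length at most

$$D(P\|Q)+2\log(1+D(P\|Q))+O(1),\tag{13}$$

with an absolute constant.

*The reference law.* Put $m=\lceil\sqrt L\rceil$ and $\delta=m/L$. A *round* takes place every $m$ steps. In each round a new lease may be opened for each name, and each older open lease is either kept or closed permanently. A name is listed when it has an open lease.

Under the reference law, leases are independent, and each is opened with probability $q$.

- In (i), let $\kappa=2/(1+c+ab)$ and $q=\kappa b\delta$. An open lease closes with probability $\kappa\delta$ in each later round.
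- In (ii), let $q=b|\nu|\delta/(1+\delta|\nu|)$. A lease lasts $\lceil k\Delta/\delta\rceil$ rounds with probability $\nu_k/|\nu|$.

In both cases, $q$ times the mean duration is at most $b$.

*The actual law.* In each round during stay $j$, until its first success, the stay opens the new lease of $x_j$ with probability $p=\delta/a$. It then *owns* that lease, which is kept while the stay lasts. After the stay ends:

- In (i), the lease closes with probability $\delta/c$ per round.
- In (ii), it closes with the conditional probabilities that give it duration $\lceil k\Delta/\delta\rceil$ with $k\sim\pi_{T_j}$. This is causal, because $k\Delta\ge T_j$ and so $T_j$ is not needed before the stay ends.

All other decisions follow the reference law. Different stays of one name are disjoint in time, so they use different leases.

In each round the cache applies (13), with fresh shared samples, to the actual and reference laws of that round's decisions given all earlier decisions. The controller thereby follows the actual law exactly.

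*Accuracy.* A stay is unlisted for at most $m/p=aL$ steps in expectation, which gives (1). By a union bound, a name has an open unowned lease with probability at most $b$. This gives (2), and shows that only owned leases contribute to (3). In expectation, an owned lease outlasts its stay by at most $cL$ steps in (i), and by at most $(a+V(T_j)+\delta)L$ steps in (ii).

*Rate.* Write $d$ for binary divergence. For fixed $u,v>0$,
$$\frac{d(u\delta\|v\delta)}{u\delta}\to\log\frac uv-1+\frac vu\qquad(\delta\to0).$$
A stay makes at most $1/p$ opening attempts in expectation, each contributing $d(p\|q)$.

In (i), at most $T_j/\delta$ forced renewals each contribute $-\log(1-\kappa\delta)$. The closing attempts number at most $c/\delta$ in expectation, and each contributes $d(\delta/c\,\|\,\kappa\delta)$. Up to $o_L(1)(1+T_j)$, stay $j$ therefore contributes at most
$$\Big[\log\frac1{\kappa ab}-1+\kappa ab\Big]+\kappa T_j+\Big[\log\frac1{\kappa c}-1+\kappa c\Big].$$
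Since $\sum_jT_j\le n$, the average is at most $\log\frac{(1+c+ab)^2}{4abc}$.

In (ii), the chain rule bounds the total contribution of the later decisions on an owned lease by $D(\pi_{T_j}\|\nu/|\nu|)$. Stay $j$ thus contributes at most
$$\Big[\log\frac1{ab|\nu|}-1+ab|\nu|\Big]+\big[C(T_j)+\log|\nu|\big]+o_L(1).$$

Stopping at step $n$ only omits nonnegative terms. In both cases the total divergence is $O(n)$. By Jensen's inequality, the remaining terms of (13) sum to $O((n/m)\log m)=n\cdot o_L(1)$. ∎

### Proof of Lemma 2

We need a maximal inequality. Let $X_1,X_2,\dots$ be $\{0,1\}$-valued, with $E(X_1+\dots+X_k)\le\beta k+\alpha$ for all $k$. Applying Markov's inequality once on each dyadic range of $k$ gives

$$\Pr\Big(\exists k\in[k_0,k_1]:\sum_{i\le k}X_i\ge\rho k\Big)\le\frac{2\beta}\rho\Big(1+\log_2\frac{k_1}{k_0}\Big)+\frac{2\alpha}{\rho k_0}.\tag{14}$$

*Step 1: from rate to paths.* Let $W$ consist of the shared string and all the words. It determines, for each name, a *path* $y$, where $y_t=1$ if the name is listed at step $t$. Set $y_t=0$ outside $[1,n]$, and write $y[u,v)$ for the number of ones in $[u,v)$.

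Let $P_j$ be the law of the path of $x_j$. Let $Q$ be the law of the path of a uniform name independent of $W$. Given the shared string, the complete transcripts form a prefix-free set. Hence

$$nR\ge I(x_1,\dots,x_n;W)\ge\sum_jI(x_j;W)-n\log\frac M{M-n}\ge\sum_jD(P_j\|Q)-n\cdot o_L(1).\tag{15}$$

The second inequality uses $H(x_1,\dots,x_n)\ge n\log(M-n)$ and subadditivity of conditional entropy. The third is data processing.

Accuracy gives four facts.

- Under $Q$, the expected number of ones is at most $n(b+n/M)$.
- $P_j(y_t=1)\le b$ for $t<j$.
- If $A_j$ counts the zeros in $[j,f_j)$, then $\sum_jE_{P_j}A_j\le aLn$.
- If $c_jL=\sum_{t\ge f_j}[P_j(y_t=1)-b]^+$, then $\sum_jc_j\le cn$, by (3) and convexity.

*Step 2: from paths to intervals.* Divide the integers into cells of $w$ steps. A cell is *heavy* if it contains at least $(1-\theta)w$ ones. A *run* is a maximal string of consecutive heavy cells that has at least $1/\theta$ cells. For a run covering $[r_0,r_1)$, with ties broken by a fixed rule:

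- let $s\in[r_0-w,r_0+w]$ minimize $y(-\infty,s)-\theta s$;
- let $s'\in[r_0+w,r_1+w]$ maximize $y(-\infty,s')-(1-\theta)s'$.

Call $[s,s')$ the *label* of the run. Its length is at most $(1+2\theta)(r_1-r_0)$, hence at most $1+4\theta$ times the number of ones in the run. If $q(z)$ is the $Q$-probability that the path has a run with label $z$, then

$$\sum_zq(z)|z|\le(1+4\theta)\,n\,(b+n/M).\tag{16}$$

*Step 3: most stays have an accurate label.* Fix $j\in\mathcal J$ and write $f=f_j$. Consider two conditions on the path:

(G1) $y[j-k,j)<\theta k$ for all $k\in[g,2w]$.

(G2) $A_j\le\theta w$.

By (14), G1 fails under $P_j$ with probability $O(b\theta^{-1}\log\frac1\epsilon)=O(\theta)$. By Markov's inequality, the failure probabilities of G2 sum to at most $na/\theta^4\le\theta n$.

Suppose both hold. All cells inside $[j,f)$ are heavy, and there are at least $1/\theta$ of them. The cell before the one containing $j$ is not heavy. So the cells inside $[j,f)$ belong to a run with $|r_0-j|<w$ and $r_1>f-w$. Let $Z_j=[s,s')$ be its label. The point $j$ competes in the minimization, and $f$ competes in the maximization.

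If $s\le j-g$, then G1 contradicts minimality. If $s>j$, minimality gives $y[j,s)\le\theta(s-j)$, where $s<j+2w<f$. Therefore

$$j-g<s\le j+A_j/(1-\theta).\tag{17}$$

Next, $s'>j$. If $s'<f$, maximality shows that $[s',f)$ contains at least $\theta(f-s')$ zeros. By G2, $s'\ge f-w$. If the stay is not abandoned, it follows that $s'>f-g$. In either case $|Z_j|\ge T_jL-3w\ge(1-2\theta)T_jL$.

If $s'>f$, maximality gives

$$y[f,s')\ge(1-\theta)(s'-f).\tag{18}$$

For finite $c$, put $k_0=cL/\theta$ and $k_1=\lceil(1+c)L/\theta\rceil$, and add a third condition:

(G3) $s'\le f+k_0$.

If G1 and G2 hold but G3 fails, then $y[f,f+k)\ge k/2$ for $k=\min(s'-f,k_1)$. For $k=s'-f$ this follows from (18). Otherwise, heavy cells cover all but at most $3w$ steps of $[f,f+k_1)$. By (14), this event has probability at most $O(b\log\frac1\epsilon)+4\theta c_j/c$. These probabilities sum to $O(\theta n)$.

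Let $G_j$ be the set of paths satisfying all the conditions, and let $G_j=\emptyset$ for $j\notin\mathcal J$. For the last assertion of the lemma, also remove the paths on which the stay is abandoned. Then
$$\gamma:=\frac1n\sum_jP_j(G_j)\ge\frac{|\mathcal J|}n-O(\theta).$$
For finite $c$, (18) and G3 give

$$E_{P_j}\big[(s'-f_j)^+\mathbf 1_{G_j}\big]\le\frac{c_jL+bk_0}{1-\theta},\qquad\text{where }bk_0\le\theta^4cL.\tag{19}$$

*Step 4: counting.* Put $p_j(z)=P_j(G_j,\,Z_j=z)$, and give $(J,Z)$ the law $p_j(z)/(\gamma n)$. Step 3 proves (5), and summing (17) and (19) over $j$ proves (6).

For fixed $j$, the events $\{G_j,\,Z_j=z\}$ are disjoint, and each has $Q$-probability at most $q(z)$. Data processing and convexity of $x\log x$ give
$$\frac1n\sum_jD(P_j\|Q)\ge\frac1n\sum_{j,z}p_j(z)\log\frac{p_j(z)}{q(z)}+(1-\gamma)\log(1-\gamma).$$
With $P_Z$ the law of $Z$, the first term on the right equals
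$$\gamma\Big[E\log|Z|-H(J|Z)+E\log\frac{\gamma nP_Z(Z)}{q(Z)|Z|}\Big].$$
By the log-sum inequality and (16), the last expectation is at least
$$\log\frac{\gamma}{(1+4\theta)(b+n/M)}=\log\frac1b-o(1).$$
Together with (15), this proves (4). ∎
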